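# Inductive Inference of Theories With Unobservable Predicates

Claude

*Autonomous unpublished manuscript*

## Abstract.

Shapiro's model inference algorithm locates a false hypothesis by testing the atoms of a derivation. It therefore needs an interpretation for every predicate of the theory, including the auxiliary ones. This paper removes that requirement for *structural programs* of bounded width. These are logic programs that take one argument apart by recursion and build the others by concatenation. They may have any number of mutually recursive predicates, only one of which can be observed.

If the program is unambiguous and linear, a correct theory can be inferred in polynomial time from counterexamples and truth values of ground atoms. This holds for functions, and for relations with polynomially many answers per input. If the program may copy its intermediate values, the same task is as hard as breaking a pseudorandom function. It becomes polynomial again when an experiment may ask for the answers to a goal. With such experiments, every total function computed by a structural program of bounded width, however ambiguous and however deeply its calls are nested, can be inferred in quasi-polynomial time.

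The inferred theories are exact on all facts up to a prescribed size. For linear programs with a bounded number of answers they are exact on all facts.

## 1. Introduction.

We study the following question:

> *A domain is governed by an unknown logic program, and only one of its predicates can be observed. Nothing is known about the others, not even their number. Can a theory that predicts the observations be found at a feasible cost?*

The question is left open in Section 2.3 of [Shapiro 81], where unobservable predicates are called *theoretical terms* and are assumed to be built into the algorithm. The Model Inference System had to be told to use addition when it inferred multiplication, and to use concatenation when it inferred list reversal. Under the name *predicate invention*, the removal of this assumption has remained a central problem of inductive logic programming [Cropper & Dumančić 22]. Enumerating all programs removes it, at a cost exponential in the size of the program.

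### 1.1. Some Problems With Theoretical Terms.

Figure 1-1 shows three structural programs. Semicolons separate the input of a predicate, its accumulators and its results. Juxtaposition abbreviates append, and ε is the empty string. The observable predicate is always f.

**Figure 1-1: Structural Programs.**

```
Reversal (linear; a ranges over the letters):
    f(Λ;;ε)        f(a(X);;Y) ← rev(X;a;Y)
    rev(Λ;A;A)     rev(a(X);A;Y) ← rev(X;aA;Y)

Multiplication (flat; A is copied):
    f(pair(X,Z);;Y) ← copy(Z;;W), times(X;W;Y)
    copy(0;;ε)     copy(X';;1Y) ← copy(X;;Y)
    times(0;A;ε)   times(X';A;YA) ← times(X;A;Y)

Double exponentiation (nested calls):
    f(X';;Y) ← d(X;1;Y)
    d(0;A;AA)      d(X';A;Y) ← d(X;A;Z), d(X;Z;Y)
```

Over a finite alphabet of list elements, the linear and flat programs also cover plus, append, conc, last, prefix, suffix, dbl2nd, iota and pack from the appendix of [Shapiro 81].

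Our results are summarized below. The width of the program, a bound on arities and on the number of predicates applied to one subterm, is fixed. The program has size $s$, the facts of interest have size at most $n$, and an input has at most $m$ answers.

| Programs | Experiments | Time | Theorem |
|---|---|---|---|
| linear, unambiguous | ground atoms | polynomial in $s,n,m$ | 5.2 |
| flat, unambiguous | answers to a goal | polynomial in $s,n,m$ | 4.2 |
| all total functions | answers to a goal | quasi-polynomial in $s,n$ | 4.4 |
| flat, unambiguous | ground atoms | cryptographically hard | 6.1 |

### 1.2. Relation to Earlier Work.

We use the protocol of experiments and counterexamples of [Angluin 87a]. Contradiction backtracing gives a polynomial algorithm for context-free grammars with bounded rules whose nonterminals can be observed [Angluin 87b]. It was extended to hidden nonterminals and states for simple deterministic grammars [Ishizaka 90] and deterministic two-tape automata [Yokomori 96].

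Efficient algorithms for programs with output are known for subsequential transducers [Vilar 96], deterministic top-down tree transducers [Lemay et al. 10] and one-state sequential tree-to-string transducers [Mayer et al. 17]. None of these models has accumulators. Bojańczyk [Bojańczyk 14] learns string transducers with copyless registers, but his teacher must disclose which input position produced each output letter. Numerical tail-recursive programs are learned in [Buna-Marginean et al. 24].

Our programs take terms as input, may be nondeterministic, and disclose nothing about their computation. The largest class contains the deterministic macro tree transducers [Engelfriet & Vogler 85] of bounded width, for which we know of no earlier subexponential inference algorithm.

Several of our tools are borrowed.

- The algorithm of Section 3 is the algorithm for multiplicity automata [Beimel et al. 00], in its version for trees [Habrard & Oncina 06, Marušić & Worrell 15]. We recast it as contradiction backtracing and prove the form we need.
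- Coding strings by numbers, so that concatenation becomes polynomial, is a standard device in equivalence problems [Seidl et al. 18].
- Recombining parts of examples is the basic operation of distributional learning [Clark & Eyraud 07].
- The lower bounds follow the pattern of [Pitt & Warmuth 90, Angluin & Kharitonov 95].

The new steps are the rank bounds of Section 4, the elimination of answer experiments in Section 5, and the use of copying to defeat ground experiments in Section 6.

### 1.3. Overview of the Paper.

Section 2 defines the problem. Section 3 gives an algorithm that invents a theoretical predicate together with a procedure for testing it. Its cost is governed by the rank of a certain matrix. Section 4 bounds this rank for structural programs. Section 5 shows that ground atoms suffice for linear programs, and Section 6 shows that our restrictions cannot simply be dropped.

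## 2. Defining the Problem.

Fix constants $k,r\geq 1$. Degrees of polynomials and constants in $O(\cdot)$ may depend on them.

### 2.1. Structural Programs.

An *input* is a ground term over a known finite set of function symbols of arity at most $r$. Its size $|x|$ is its number of symbols. An *output* is a string over a known alphabet $\Gamma=\{1,\dots,b-1\}$. Several inputs can be packed into one term, and an output term can be written in prefix notation.

**Definition 2.1:** A *structural program* is a finite set of clauses

$$p(g(X_1,\dots,X_j);\,A;\,w)\leftarrow p_1(X_{i_1};w_1;Y_1),\ \dots,\ p_h(X_{i_h};w_h;Y_h),\qquad j,h\geq 0.$$

The $X_i$ and the entries of the tuples $A,Y_1,\dots,Y_h$ are distinct variables. Each $w_l$ is a tuple of words over $\Gamma$ and the variables of $A,Y_1,\dots,Y_{l-1}$. The tuple $w$ may use $\Gamma$ and the variables of $A,Y_1,\dots,Y_h$.

The middle arguments of a predicate are its *accumulators* and the last are its *results*. The *observational predicate* $f$ has no accumulator and one result, and we write $f(x,y)$. The size $s$ of the program counts its symbols and the two alphabets.

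A *run* of $p$ on $x=g(x_1,\dots,x_j)$ consists of a clause as above and, for each $l$, a run of $p_l$ on $x_{i_l}$. The nodes of a run are its *calls*, and each is located at a position of $x$.

Accumulators are never examined, so a run does not depend on them. By substitution it has a *value*, which expresses its results as words over $\Gamma$ and its accumulators. The program implies $f(x,y)$ just in case $y$ is the value of a run of $f$ on $x$. We then say that the atom is *true* and that $y$ is an *answer* for $x$.

**Definition 2.2:** A structural program has *width* $k$ if every predicate has at most $k$ arguments besides its input, and every run of $f$ calls at most $k$ different predicates at each position. Such a program is

- *flat*, if every run of $f$ has at most $k$ calls at each position;
- *linear*, if it is flat and, in every clause, each variable of $A,Y_1,\dots,Y_h$ occurs exactly once in $w_1,\dots,w_h,w$;
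- *unambiguous*, if different runs of $f$ on the same input have different values.

A program of bounded arity that passes each $X_i$ to at most one atom is flat. Neither the number of predicates nor the length of the words is restricted.

### 2.2. Experiments and Conjectures.

An inference algorithm is given numbers $n\geq 2$ and $m\geq 1$ such that no input of size at most $2n$ has more than $m$ answers. It is not given $s$. An atom $f(x,y)$ is *small* if $|x|\leq n$ and $|y|\leq n$.

A *ground experiment* tests the truth of a ground atom $f(x,y)$. This is the oracle of [Shapiro 81]. An *answer experiment* names an input and receives its answers of length at most $n$. This is a bounded form of the existential query of [Shapiro 83].

A *conjecture* is a Horn theory. It may introduce predicates of its own and use rational arithmetic as a built-in. Whether it implies a given ground atom $f(x,y)$ must be decidable in polynomial time.

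A conjecture is *accepted* if the small atoms it implies are exactly the true ones. Otherwise the algorithm receives a *counterexample*, a small atom on which the conjecture is wrong, chosen by an adversary. The algorithm *infers* the program when a conjecture is accepted.

By the sampling argument of [Angluin 88], counterexamples can be replaced by random small facts from any distribution, if approximate correctness is enough.

## 3. Backtracing Contradictions Through Theoretical Terms.

To backtrace a derivation we must be able to test its theoretical atoms. We give the invented predicate an operational definition, in terms of finitely many experiments, and revise this definition after every contradiction.

### 3.1. Measurements and Instruments.

For a string $y=y_1\cdots y_l$ put $\mathrm{val}(y)=\sum_i y_i b^{i-1}$ and $\mathrm{code}(y)=1+\mathrm{val}(y)$. Different strings have different positive codes, and

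$$\mathrm{val}(vw)=\mathrm{val}(v)+b^{|v|}\,\mathrm{val}(w).\tag{1}$$

A *target* assigns to every input $x$ a set $\mathrm{Ans}(x)$ of at most $m$ strings. The target of a program is $\mathrm{Ans}(x)=\{y\mid f(x,y)\text{ is small and true}\}$. To *measure* $x$ is to obtain the vector $F(x)$ with entries

$$F_e(x)=\sum_{y\in \mathrm{Ans}(x)}\mathrm{code}(y)^e,\qquad e=1,\dots,m.$$

Newton's identities turn any $v\in\mathbb Q^m$, in polynomial time, into the monic polynomial $N_v$ of degree $m$ whose roots have power sums $v$. The roots of $N_{F(x)}$ are the codes of $\mathrm{Ans}(x)$, padded with zeros. Hence

$$y\in \mathrm{Ans}(x)\iff N_{F(x)}(\mathrm{code}(y))=0.\tag{2}$$

A *context* $c$ is a term with one hole $\bullet$, and $c[u]$ is the result of filling the hole with $u$. An *instrument* is a pair $I=(c,e)$, and its reading on $u$ is $I(u)=F_e(c[u])$. The *rank* of a target is the rank over $\mathbb Q$ of the matrix of all readings, with a row for each input and a column for each instrument.

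### 3.2. An Incremental Algorithm.

The algorithm keeps inputs $u_1,\dots,u_d$ and instruments $I_1,\dots,I_d$ such that the matrix $H=(I_l(u_i))_{i,l}$ is nonsingular. For each input $x$ there is then a unique $\theta(x)\in\mathbb Q^d$ with

$$I_l(x)=\sum_i\theta_i(x)\,I_l(u_i),\qquad l=1,\dots,d.\tag{3}$$

The invented atom $q(x,v)$ is declared true when $v=\theta(x)$. It can be tested with $d$ measurements.

The conjecture has one clause for each function symbol $g$, and one for $f$:

$$q\Big(g(X_1,\dots,X_j),\ \sum_{i_1,\dots,i_j}V_{1,i_1}\cdots V_{j,i_j}\,\theta(g(u_{i_1},\dots,u_{i_j}))\Big)\leftarrow q(X_1,V_1),\dots,q(X_j,V_j),$$

$$f(X,Y)\leftarrow q(X,V),\ \ W=\sum_i V_iF(u_i),\ \ N_W(\mathrm{code}(Y))=0.$$

For each input $z$ it derives exactly one atom $q(z,\hat\theta(z))$.

Say that an instrument $I$ *exposes* $z$ if $I(z)\neq\sum_i\theta_i(z)I(u_i)$. In that case, adding $z$ and $I$ keeps the matrix nonsingular. Indeed, subtracting the combination $\theta(z)$ of the old rows from the new row leaves a nonzero entry in the new column and zeros elsewhere.

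**Algorithm 1: Inference With an Invented Predicate.**

```
set d to 0.
repeat
    output the conjecture; stop if it is accepted.
    read a counterexample f(x,y).
    backtrace, to find a subterm z of x and an instrument I exposing z.
    add z and I, and increase d by 1.
forever.
```

**Lemma 3.1:** If the conjecture disagrees with the target on $f(x,y)$, then a subterm of $x$ and an instrument exposing it can be found with a number of measurements polynomial in $d$ and $|x|$.

**Proof:** By (2), $\sum_i\hat\theta_i(x)F(u_i)\neq F(x)$. Test the derived atom $q(x,\hat\theta(x))$. If it is true, some instrument $(\bullet,e)$ exposes $x$.

Otherwise follow false atoms down the derivation. This leads to a subterm $z=g(z_1,\dots,z_j)$ with $\hat\theta(z)\neq\theta(z)$ and $\hat\theta(z_l)=\theta(z_l)$ for all $l$. Since $H$ is nonsingular, $\hat\theta(z)H$ and $\theta(z)H$ differ in the column of some current instrument $(c,e)$. For $0\leq l\leq j$ let

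$$G_l=\sum_{i_{l+1},\dots,i_j}\theta_{i_{l+1}}(z_{l+1})\cdots\theta_{i_j}(z_j)\;F_e\big(c[g(z_1,\dots,z_l,u_{i_{l+1}},\dots,u_{i_j})]\big).$$

By (3), the two differing entries are $G_0$ and $G_j$. So $G_l\neq G_{l-1}$ for some $l$. Comparing these two sums term by term, one of the instruments

$$\big(c[g(z_1,\dots,z_{l-1},\bullet,u_{i_{l+1}},\dots,u_{i_j})],\ e\big)$$

exposes $z_l$. There are at most $rd^{r-1}$ candidates, and we try them all. ■

**Theorem 3.2:** On a target of rank at most $R$, Algorithm 1 receives at most $R$ counterexamples. If their inputs have size at most $N$, it measures only inputs of size $O(RN+1)$. Its running time is polynomial in $R$, $N$, $m$, the sizes of the alphabets, and the length of the longest string in a measured set.

**Proof:** Every counterexample increases $d$, and $d\leq R$ because $H$ is nonsingular. Each $u_i$ has size at most $N$. Each new context is either $\bullet$ or exceeds an older one in size by at most $rN+1$. This bounds the measured inputs.

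The vectors $\theta(\cdot)$ are ratios of determinants of readings, with common denominator $\det H$. Each entry of $\hat\theta(z)$ is a sum of at most $d^{|z|}$ products of $|z|$ such numbers, and is computed bottom-up. So all numbers have polynomially many digits. ■

## 4. The Rank of a Structural Program.

### 4.1. Cutting a Run.

An *open run* on a context $c$ is a run of $f$ in which the calls at the hole are left unexpanded. List these calls in Prolog's left-to-right order, and treat their results as fresh variables. Substitution then yields the *wiring* of the open run. The wiring gives each accumulator of each of these calls as a word over $\Gamma$ and the results of earlier calls. It gives the final output as a word over $\Gamma$ and all the results.

Runs of $f$ on $c[u]$ correspond one-to-one to pairs $(\omega,\rho)$. Here $\omega$ is an open run on $c$, and $\rho$ is a tuple of runs on $u$, one for each call at the hole.

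The *type* of a position in a run is the multiset of clauses used by the calls there. For a set $\mathcal T$ of types, a *$\mathcal T$-run* is a run whose nonempty types all lie in $\mathcal T$. A flat program has at most $(s+1)^k$ types. The restriction to $\mathcal T$-runs will be needed in Section 5.

The *truncation* of a natural number $a$ is $\min(a,n+1)$. The truncations of $a+a'$ and $aa'$ are determined by those of $a$ and $a'$. A string is *short* if its length is at most $n$.

### 4.2. Flat Programs.

**Lemma 4.1:** Let a program be flat and unambiguous, and let $\mathcal T$ be any set of types. Let $\mathrm{Ans}(x)$ consist of the values $y$ of $\mathcal T$-runs of $f$ on $x$ such that $f(x,y)$ is small. This target has rank at most

$$(s+1)^k\,(n+2)^{k^2+1}\,(km+1)^{k^3}.$$

**Proof:** A *signature* $\sigma$ consists of a list of at most $k$ predicates, a size $a\leq n$, and a truncated length for each of the at most $k^2$ accumulators and results of these predicates. There are at most $(s+1)^k(n+2)^{k^2+1}$ signatures.

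An open run $\omega$ on $c$ *fits* $\sigma$ if

1. its calls at the hole have the listed predicates, and its nonempty types elsewhere lie in $\mathcal T$;
2. filling $c$ with a term of size $a$ gives a term of size at most $n$;
3. its wiring turns the result lengths of $\sigma$ into the accumulator lengths of $\sigma$, and into a final length at most $n$.

A tuple $\rho$ of runs on $u$ *fits* $\sigma$ if

1. it has the listed predicates, and its joint nonempty types at the positions of $u$ lie in $\mathcal T$;
2. $|u|=a$;
3. its values turn the accumulator lengths of $\sigma$ into the result lengths of $\sigma$.

If both fit $\sigma$, induction on the order of the calls shows that $\sigma$ lists the actual truncated lengths in the run $(\omega,\rho)$. Hence a $\mathcal T$-run that yields a small atom fits exactly one signature, and any other run fits none.

Suppose that $\omega$ and $\rho$ fit $\sigma$. If a word evaluates to a short string, every variable occurring in it stands for a short string, whose exact length is given by $\sigma$. By (1), the val of each short result is therefore an affine function of the vals of the short accumulators of its call. The coefficients depend only on $\rho$ and $\sigma$. There are at most $k^3$ of them in all, and we collect them in a vector $\alpha(\rho,\sigma)$.

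In the same way, the val of each short accumulator is an affine function of the vals of earlier short results. So is the code of the final output $y$. These coefficients depend only on $\omega$ and $\sigma$. Substituting through the at most $k$ calls gives

$$\mathrm{code}(y)=Q_{\omega,\sigma}(\alpha(\rho,\sigma)),$$

where $Q_{\omega,\sigma}$ is a polynomial of degree at most $k$.

For $e\leq m$, the polynomial $Q_{\omega,\sigma}^{\,e}$ is a combination of the monomials $\mu$ of degree at most $km$. There are at most $(km+1)^{k^3}$ of these. By unambiguity a sum over answers is a sum over runs, so

$$F_e(c[u])=\sum_{\sigma,\mu}\Big(\sum_{\omega\text{ fits }\sigma}\text{coefficient of }\mu\text{ in }Q_{\omega,\sigma}^{\,e}\Big)\Big(\sum_{\rho\text{ fits }\sigma}\mu(\alpha(\rho,\sigma))\Big).$$

In each term the first factor depends only on $(c,e)$ and the second only on $u$. ■

An input of size at most $n$ is measured by one answer experiment, and a larger input has $F=0$. Taking $\mathcal T$ to be all types, Lemma 4.1 and Theorem 3.2 give the following.

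**Theorem 4.2:** With answer experiments, Algorithm 1 infers every unambiguous flat program of width $k$ in time polynomial in $s$, $n$ and $m$. ■

### 4.3. Nested Recursion.

A program that is not flat may make exponentially many calls at one position, so their lengths cannot be listed in a signature. We show that locating a single letter of a short output requires information about only logarithmically many of them.

Consider two players. Alice holds at most $k^2$ named words over $\Gamma\cup\{A_1,\dots,A_k\}$. Bob holds an *expression*, which is a finite sequence of items. An item is either a letter or has the form $t(E_1,\dots,E_k)$, where $t$ names one of Alice's words and the $E_l$ are expressions. Such an item denotes the word $t$ with each $A_l$ replaced by the string denoted by $E_l$.

Let $y$ be the string denoted by Bob's expression. For $1\leq i\leq n$, the *$i$th outcome* is "long" if $|y|>n$, "blank" if $|y|<i$, and $y_i$ otherwise.

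**Lemma 4.3:** For each $i$, the players can determine the $i$th outcome by a deterministic protocol that exchanges $O(\log^2 n+\log b)$ bits.

**Proof:** For each of her words, Alice sends the truncated number of letters and the truncated number of occurrences of each $A_l$. For every $A_l$ that occurs exactly once, she also sends these counts for the prefix preceding it. This takes $O(\log n)$ bits. Bob can now compute the truncated length of every subexpression. He announces "long" or "blank" if one of them applies.

Otherwise he maintains a subexpression $E$ that denotes a short string, and a position in that string. Initially these are the whole expression and $i$. He finds the item of $E$ that contains the position. If it is a letter, he announces it.

Suppose the item is $t(E_1,\dots,E_k)$. For each $A_l$ that occurs exactly once in $t$, Bob knows exactly where the copy of $E_l$ begins and ends. If the position lies in such a copy, he moves to $E_l$ without communicating.

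If it does not, he sends the name $t$, the position within the item, and the truncated lengths of the $E_l$. Every variable that occurs in $t$ has a short argument, so Alice can locate the position. If it falls on a letter of $t$, she announces that letter. If it falls in a copy of some $E_l$, she sends $l$ and the position within the copy, and Bob moves to $E_l$.

In the last case $A_l$ occurs at least twice in $t$, so the length of the current string is at least halved. Silent moves never increase this length, and it is always at least 1. Hence there are at most $\log_2 n+1$ exchanges, each of $O(\log n)$ bits apart from the final letter. The protocol halts because every move goes to a proper subexpression. ■

We use the following theorem of [Aho et al. 83]. If all entries of a finite Boolean matrix are covered by $2^C$ monochromatic rectangles, $C\geq1$, then its deterministic communication complexity is $O(C^2)$. Consequently its rank is $2^{O(C^2)}$.

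**Theorem 4.4:** Let a structural program have width $k$, and apply Algorithm 1 with answer experiments and $m=1$.

1. If every input has exactly one answer, the program is inferred in time $2^{O(\log^4(sn))}$.
2. If $f$ has at most one run on every input, it is inferred in time $s^{O(1)}n^{O(\log n)}$.

**Proof:** Only terms $u$ and contexts $c$ of size at most $n$ have nonzero readings, so we restrict the matrix to these. Fix $i\leq n$ and a set $S$ of at most $k$ predicates.

A choice of one run on $u$ for each predicate of $S$ gives Alice at most $k^2$ words, one for each result. An open run on $c$ whose set of predicates at the hole is $S$ gives Bob an expression. He obtains it from the final word of the wiring, by repeatedly replacing each result variable with the corresponding item. Together they denote the value of a run of $f$ on $c[u]$, namely the one in which every call at the hole uses the run chosen for its predicate.

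For a complete transcript $\tau$ of the protocol, let $U_{S,\tau}$ be the set of terms that admit a choice for Alice consistent with $\tau$. Let $C_{S,\tau}$ be the set of contexts that admit a choice for Bob consistent with $\tau$. Any two such choices together produce $\tau$. In both cases of the theorem an input has at most one answer. So every pair in the rectangle $U_{S,\tau}\times C_{S,\tau}$ has an answer, and its $i$th outcome is the one announced in $\tau$.

Conversely, suppose that $c[u]$ has an answer. Cut one of its runs, and keep one of the runs on $u$ for each predicate called at the hole. This places $(u,c)$ in some rectangle. There are $2^{O(\log s+\log^2 n)}$ rectangles.

For each outcome, consider the Boolean matrix that marks the pairs having an answer with that $i$th outcome. In case 1 the rectangles cover all its entries, so its rank is $2^{O(\log^4(sn))}$. In case 2 the unique run on $c[u]$ determines $S$ and $\tau$. The rectangles are then disjoint, and the rank is at most their number.

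Let $K(u,c)$ be the code of the answer for $c[u]$ if there is a short one, and 0 otherwise. By the definition of the code, $K$ is a linear combination of $O(nb)$ of these Boolean matrices. The matrix of readings is the entrywise product of $K$ with the indicator of $|c[u]|\leq n$, which has rank at most $n$. The rank of an entrywise product is at most the product of the ranks. Theorem 3.2 completes the proof. ■

## 5. Inference From Ground Atoms.

A ground experiment can only confirm an answer that has already been guessed, and there are exponentially many strings to guess from. In this section the program is linear and unambiguous. We show that its answers can be assembled from parts of known facts, with each step of the assembly checked by experiment.

### 5.1. Splicing Known Facts.

Let $D$ be a finite set of true atoms. Each has a unique run. Let $\mathcal T(D)$ be the set of types occurring in these runs, and let $\mathrm{Ans}_D(x)$ be the set of values of $\mathcal T(D)$-runs of $f$ on $x$. The algorithm knows $D$ but does not know $\mathcal T(D)$.

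A *context of $D$* is obtained by replacing one subterm occurrence in an input of $D$ with the hole. A *factor* of a string is a contiguous substring, possibly empty. Put $B=2(r+1)k^2+1$.

**Algorithm 2: Splicing.**

```
Input: a set D of true atoms and an input x.

for each position v of x, children first, with subterm z do
    let W consist of the outputs in D and the strings
        stored at the children of v.
    for each context c of D do
        for each concatenation y of B factors of strings in W do
            test f(c[z],y); if it is true, store y in Table(v,c).
return Table(root,•), or the empty set if D is empty.
```

**Lemma 5.1:** Algorithm 2 returns only answers for $x$, and returns every member of $\mathrm{Ans}_D(x)$. If the inputs $c[z]$ have at most $m$ answers each, its running time is polynomial in $s$, $m$, $|x|$ and the total size of $D$.

**Proof:** Only true answers are stored. An answer for an input $x'$ of a linear program has length at most $ks|x'|$. So $W$ has polynomially many factors, and the time bound follows because $B$ is constant.

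Cutting a word at its variables leaves strings over $\Gamma$, possibly empty, which we call its *segments*. By induction on runs, the value of a run of a linear program contains each accumulator exactly once, and a wiring contains each result exactly once. Substitution thus keeps every segment intact and uses it exactly once. In particular, the output of a run of $f$ has as factors all segments of the clauses it uses, of the values of its calls, and of the wiring at each position.

Fix a $\mathcal T(D)$-run $\rho$ of $f$ on $x$. We prove the following claim by induction on positions $v$, children first.

> Let $z$ be the subterm at $v$. Let $\omega$ be an open run on a context $c$, cut from the run of an atom of $D$. Suppose that the calls of $\omega$ at the hole are matched one-to-one with the calls of $\rho$ at $v$, preserving predicates. Graft the latter into $\omega$, and let $y$ be the value of the resulting run on $c[z]$. Then $y\in\mathrm{Table}(v,c)$.

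If there are no calls at $v$, then $y$ is the output of that atom of $D$, so it is tested and stored. Otherwise $y$ is a concatenation of three kinds of segments.

*Segments of the wiring of $\omega$.* There are at most $k^2+1$ of these. They are factors of the output of the atom from which $\omega$ was cut.

*Segments of the clauses used at $v$.* A linear clause has one segment for each accumulator and each result of its head and body atoms. So there are at most $(r+1)k^2$ of these. The type of $v$ occurs at some position $v'$ in the run of an atom of $D$, and they are factors of the output of that atom.

*Segments of the values of the calls at the children of $v$.* There are at most $rk^2$ of these. Since $v$ and $v'$ have the same type, their $l$th children receive the same multiset of predicates. Cut the run containing $v'$ at the $l$th child of $v'$, and apply the induction hypothesis. It shows that a string having the segments from the $l$th child of $v$ as factors is stored at that child.

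Thus $y$ is a concatenation of at most $B$ factors of strings in $W$. It is tested and stored, which proves the claim. The lemma is the case in which $v$ is the root and $c=\bullet$. ■

### 5.2. A Target That Changes Rarely.

Splicing may miss answers that need unseen types. It may also find some of them by accident, so the sets it returns need not form a target of small rank. The remedy is to add every atom found to $D$. Accidental answers then become members of $\mathrm{Ans}_D$, and Lemma 4.1 applies again.

**Theorem 5.2:** With ground experiments alone, every unambiguous linear program of width $k$ can be inferred in time polynomial in $s$, $n$ and $m$.

**Proof:** Maintain a set $D$ of true atoms and a list $L$ of inputs of size at most $n$, both initially empty. To *saturate*, apply Algorithm 2 to every $x\in L$, add the atom $f(x,y)$ to $D$ for every string $y$ returned, and repeat until $D$ stops growing.

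After saturation, the set returned for each $x\in L$ is exactly $\mathrm{Ans}_D(x)$. It contains this set by Lemma 5.1. It is contained in this set because each of its atoms is in $D$, and so has a $\mathcal T(D)$-run.

Run Algorithm 1 as follows.

1. To measure an input of size greater than $n$, return 0.
2. To measure any other input $x$, add it to $L$, saturate, and use the short members of $\mathrm{Ans}_D(x)$.
3. On receiving a counterexample $f(x,y)$, add it to $D$ if it is true, and then measure $x$.
4. If a saturation changes the set for an input already measured in the current execution, restart Algorithm 1, keeping $D$ and $L$.

Call the small part of $\mathrm{Ans}_D$ the *current target*. A true counterexample belongs to the current target after step 3, and a false one never does. In either case the conjecture disagrees with the current target. By step 4, everything the current execution has been told is correct for the current target.

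By Lemma 4.1, every such target has rank at most one and the same polynomial in $s,n,m$. Theorem 3.2 therefore bounds each execution by a polynomial, after which it must have ended in acceptance or in a restart.

A restart means that $\mathrm{Ans}_D$ has changed during the execution, and hence that $\mathcal T(D)$ has grown. This happens at most $(s+1)^k$ times. So $L$ has polynomial size, and $|D|\leq m|L|$. Every pass of a saturation but the last adds an atom to $D$. All spliced inputs have size at most $2n$, so by Lemma 5.1 each pass takes polynomial time. ■

For linear programs the bound $n$ can be removed.

**Corollary 5.3:** Let an unambiguous linear program of width $k$ have at most $m$ answers for every input, and allow counterexamples of any size. Then ground experiments suffice to find a theory that implies exactly the true atoms $f(x,y)$. The number of counterexamples is polynomial in $s$ and $m$. The time is polynomial in these and the size of the largest counterexample.

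**Proof:** Use all answers of all inputs as the target. In the proof of Lemma 4.1, drop the conditions on sizes and lengths. Let a signature instead list the predicates and the values of the runs in $\rho$ with their letters erased. By linearity there are $O(s^k)$ signatures.

Given $\omega$ and the signature, the output is a fixed concatenation of constants and the at most $k^2$ segments $w$ of these values. By (1), its code is a polynomial of degree at most $k^2$ in the at most $2k^2$ numbers $\mathrm{val}(w)$ and $b^{|w|}$. So the rank is $O(s^km^{2k^2})$, for every $\mathcal T$.

The proof of Theorem 5.2 now applies without step 1. Theorem 3.2 bounds the sizes of the measured inputs $x$, and their answers have length at most $ks|x|$. ■

## 6. Bounds on the Power of Efficient Algorithms.

We assume that there is a family of functions $\varphi_K:\{0,1\}^\lambda\to\{0,1\}$, computed by circuits of polynomial size, fan-in two and logarithmic depth, that is *pseudorandom*. This means that for a random key $K$, no probabilistic polynomial-time algorithm with oracle access distinguishes $\varphi_K$ from a random function with non-negligible advantage. Such a family exists under the decisional Diffie-Hellman assumption [Naor & Reingold 04].

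**Theorem 6.1:** Under this assumption, no deterministic algorithm infers any of the following classes in time polynomial in $s$ and $n$, even when $m=1$:

1. Unambiguous flat programs of width 3, from ground experiments.
2. The same programs with one clause that tests two accumulators for equality, from both kinds of experiment.
3. Unambiguous structural programs of unbounded width, from both kinds of experiment.
4. Ambiguous linear programs of width 1, from both kinds of experiment.

Parts 3 and 4 are versions of results in [Angluin & Kharitonov 95].

**Proof:** By [Barrington 89], a circuit of logarithmic depth has an equivalent branching program of width 5 and polynomial length. Pad the one for $\varphi_K$ so that it reads its variables cyclically, for a fixed polynomial number $\ell\geq 2$ of rounds. This gives a layered deterministic automaton $M$ of polynomial size, on binary strings of length $\lambda\ell$, that accepts $w^\ell$ just in case $\varphi_K(w)=1$. Call strings of the form $w^\ell$ with $|w|=\lambda$ *periodic*. Strings are written as unary terms ending in the constant $\Lambda$. Put $n=\lambda^2\ell+1$.

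*The programs.* For part 1, the states of $M$ are the predicates, and the program reads its input $x$ by tail recursion. It collects the first $\lambda(\ell-1)$ symbols in an accumulator $A_1$, and the last $\lambda(\ell-1)$ in an accumulator $A_2$. These strings are equal just in case $x$ is periodic. The accepting state $p$ has the clause $p(\Lambda;A_1,A_2;\pi)$, where $\pi\in\{A_1,A_2\}^\lambda$ is a secret word. Only this clause copies.

For $x=w^\ell$, the only possible answer is $w^{\lambda(\ell-1)}$, whatever $\pi$ is. If $x$ is not periodic, the two accumulators are different strings of equal length, so a given atom $f(x,y)$ is true for at most one $\pi$.

For part 2, use the clause $p(\Lambda;A,A;\varepsilon)$ instead.

For part 3, run $M$ together with $\lambda$ small automata, the $i$th of which checks that all symbols at positions congruent to $i$ modulo $\lambda$ agree. Output $\varepsilon$ if all of them accept.

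For part 4, choose one of these $\lambda+1$ automata nondeterministically. On inputs of length $\lambda\ell$, output $\varepsilon$ if it is $M$ and accepts, or if it is another and rejects.

In each part there is a small atom $\alpha_w$ with input $w^\ell$, computable from $w$, that is true just in case $\varphi_K(w)=1$.

*The distinguisher.* Suppose that an algorithm infers the class within $T=\lambda^{O(1)}$ steps. Given an oracle $\varphi$, simulate the algorithm for $T$ steps.

Answer experiments on periodic inputs by consulting $\varphi$. On other inputs, the replies in parts 2 to 4 do not depend on $\varphi$ and are given correctly. In part 1, reply "false."

Test each conjecture on $\alpha_w$ for $\lambda$ new random strings $w$. If it disagrees with $\varphi$ on one of them, return that atom as a counterexample. Otherwise stop and report "pseudorandom." If time runs out, report "random."

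Let $\varphi=\varphi_K$. In parts 2 to 4 the simulation is a legal execution. In part 1 each experiment excludes at most one $\pi$, and $T<2^\lambda$ for large $\lambda$, so it is a legal execution for some $\pi$. A correct conjecture passes the test, so the report is "pseudorandom."

Let $\varphi$ be random. Except with negligible probability, all test strings are distinct and have not been queried before. Each conjecture then passes with probability $2^{-\lambda}$. So the report is "random" with all but negligible probability, which contradicts the assumption. ■

## 7. Concluding Remarks.

Section 4.2 of [Shapiro 81] answers Duhem's objection to crucial experiments on the condition that theoretical terms have a known interpretation. For structural programs of the kinds treated here this condition is unnecessary, even when time is limited. An interpretation can be adopted provisionally and used for backtracing. Each refutation supplies a new instrument for it, and the rank bounds how often this can happen.

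The choice of experiment also matters. By Theorems 4.2 and 6.1, one clause that copies its arguments separates an oracle that confirms answers from an oracle that supplies them. By Theorem 5.2 there is no such separation for linear programs.

The results have limits. The inferred theory predicts the observations with numerical quantities, and does not reconstruct the hidden clauses. The exponents grow with the width. Outside Corollary 5.3, correctness is guaranteed only up to the prescribed size. We do not know whether Theorem 4.4 can be made polynomial. Programs with exponentially many answers per input, such as subsequence, are not treated efficiently.
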